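# Memory Lower Bounds for Reinforcement Learning in Continuous-Time Episodic MDPs with Poisson Decision Epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discrete time, Q-learning attains $\sqrt T$ regret while storing far less than a transition model. We show that this is impossible when decisions arrive at Poisson epochs before a fixed deadline, the setting of Guo, Iverson, Wijetunga and Chang (2026). Even if rewards and transitions do not vary with time, regret $\mathrm{poly}(S,A)\,T^{1-\Omega(1)}$ requires $\Omega(S^2A\log T)$ bits of memory for large $T$, as many as the empirical model. With $m\le SA$ bits per state, the regret is $\Omega(T/m^3)$. The exponent 3 is exact. For $L$-Lipschitz dynamics, a fixed number of actions and a fixed horizon, the minimax regret with $m\le S$ bits per state is
$$\tilde\Theta\Big(\sqrt{ST}+(SL)^{1/3}T^{2/3}+\frac{TL}{m}+\frac{T}{m^3}\Big).$$
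The last term disappears once $m$ exceeds $S$ by a polylogarithmic factor.

## 1 Introduction

A Markov decision process (MDP) with $S$ states and $A$ actions has about $S^2A$ transition probabilities. Model-based algorithms estimate all of them. Model-free algorithms keep only value estimates, and Strehl et al. (2006) make this the definition: an algorithm is model-free if it uses $o(S^2A)$ space. In discrete time, the saving is compatible with $\sqrt T$ regret over $T$ episodes (Jin et al., 2018).

Guo et al. (2026) carry both approaches to continuous time. Their decision epochs form a Poisson process, and their rewards and transitions are $L$-Lipschitz in time. By dividing time into bins they obtain $\tilde O(T^{2/3})$ regret, and they show that this exponent is optimal for constant $L$. Their Q-table grows with $T$, however. Is that growth only the price of a changing environment? In particular, can a small table achieve $\sqrt T$ regret when $L=0$?

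When episodes end at a deadline, the answer is no. The optimal action depends on the remaining time, and the instants at which it switches can encode a constant fraction of the transition model. Appendix A discusses earlier work and the sources of our tools.

**Our Contributions.** We prove three results for the fixed-time formulation.

First, Section 3.1 gives an algorithm that stores $\tilde O(K)$ bits per state. When $L=0$, its regret is $\tilde O(\sqrt{ST}+T/K^3)$.

Second, Section 3.2 gives our main result, a lower bound for every learner with bounded memory, whatever representation it uses. The hard MDPs are time-homogeneous and the constants are absolute. The bound rules out model-free learning in the sense above.

Finally, Section 3.3 determines the minimax regret as a function of $S$, $T$, $L$ and the memory, up to logarithmic factors, for fixed $A$ and horizon.

## 2 Preliminary and Problem Statement

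We rescale time so that the Poisson rate is 1. Our $H$ and $L$ are therefore the $\lambda H$ and $L/\lambda$ of Guo et al. We assume $H\ge1$ and $0\le L\le1$, and we index everything by the *remaining* time $u\in[0,H]$.

An episode starts in a fixed state $x_0$ with $u_0=H$. At epoch $n$ the learner sees $(u_n,x_n)$, chooses $a_n$, and receives a reward $Z_n\in[0,1]$ with mean $r_{u_n}(x_n,a_n)$. Then $x_{n+1}\sim P_{u_n}(\cdot\mid x_n,a_n)$ and $u_{n+1}=u_n-\tau_n$, where $\tau_n\sim\mathrm{Exp}(1)$. These three draws are conditionally independent. If $u_{n+1}\le0$, the episode ends and $x_{n+1}$ is not shown. The index $N$ of the last epoch is Poisson with mean $H$.

**Assumption 1.** For all $x,a,u,v$,
$$|r_u(x,a)-r_v(x,a)|\le L|u-v|,\qquad \|P_u(\cdot\mid x,a)-P_v(\cdot\mid x,a)\|_1\le L|u-v|.$$

An MDP with $L=0$ is called *time-homogeneous*.

**Bellman Equations.** Write $P_ug(x,a)=\sum_yP_u(y\mid x,a)g(y)$. The optimal value functions take values in $[0,H+1]$ and satisfy
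$$W_u(y)=\int_0^ue^{v-u}V_v(y)\,dv,\qquad Q_u=r_u+P_uW_u,\qquad V_u(x)=\max_aQ_u(x,a).\tag{1}$$
Let $\Delta_u(x,a)=V_u(x)-Q_u(x,a)$. The expected regret $R_T$ is $TV_H(x_0)$ minus the expected total reward. Telescoping (1) gives
$$R_T=\sum_{t=1}^T\mathbb E\sum_{n=0}^{N}\Delta_{u_n}(x_n,a_n),\tag{2}$$
where the inner sum runs over episode $t$. We write $z(u)=1-e^{-u}$ for the probability that an epoch at $u$ is followed by another.

**Memory.** A *$B$-bit learner* carries a string $M\in\{0,1\}^B$ from each epoch to the next, within and across episodes. Its action is a randomized function of $(M,t,u,x)$. Its next memory is a randomized function of these, the action and the reward. Both functions may depend on $S,A,H,L,T$, and computation is unrestricted.

Let $R^\star_T(B,L)$ be the infimum, over $B$-bit learners, of the worst-case regret under Assumption 1.

Constants $c,C$ are absolute in Section 3.2 and Appendix C. Elsewhere they may depend on $A$ and $H$, as may the constants in asymptotic notation. A tilde hides powers of $\iota=\ln T$.

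## 3 Main Algorithms and Results

The exponent 3 arises in three steps, which are easiest to see when $L=0$.

**Step 1. Measuring smoothness.** The function $V$ is a maximum of smooth functions, so its kinks all point the same way and have bounded total size. The Poisson clock integrates $V$ once. As a result, $K$ quadratic pieces approximate $W$ with average error $O(K^{-3})$.

**Step 2. Learning the pieces.** Averages of piecewise quadratics are piecewise quadratic. One observed transition can therefore update $Q$ at many times at once.

**Step 3. Realizing the worst case.** Mixing $K$ states whose kinks lie at different times produces an action gap with $K$ independently placed zeros and amplitude of order $K^{-3}$.

### 3.1 Continuous-Time Elimination Algorithm

Let $K_0\le K$ be powers of two. Divide $[0,H)$ into $K_0$ equal *blocks* and into $K$ equal *bins* of width $\gamma=H/K$. The point $\{H\}$ is one further block and bin. Blocks pool samples, while bins represent functions. A *cell* is a triple $\xi=(J,x,a)$ in which $J$ is a block.

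Let $\eta^\star_u(y)$ be the uniform distance from $W_\cdot(y)$ to the quadratic polynomials on the bin containing $u$.

**Lemma 1 (approximation).** For every state $y$, $\int_0^H\eta_u^\star(y)\,du\le C(K^{-3}+LK^{-2})$.

**Proof.** The derivative $W'=V-W$ is bounded, so $W$ is $C$-Lipschitz. By (1), so are $Q$ and $V$, and hence so is $W'$.

Fix $y$ and suppress it from $V$ and $W$. For each $u$ choose an optimal action $a$ and let $\chi(u)=P_uW_u'(y,a)$, so that $|\chi|\le C$. The inequality $V_v\ge Q_v(y,a)$, Assumption 1 and Taylor's formula give
$$V_v\ge V_u+\chi(u)(v-u)-\zeta\quad\text{for }|v-u|\le\gamma,\qquad\zeta=C(\gamma^2+L\gamma).\tag{3}$$

Take a bin with endpoints $p<q$. Let $\Gamma$ be the chord of $V$ over it, and put $\delta=\gamma(\chi(q)-\chi(p))+2\zeta$. By (3),
$$\gamma\chi(p)-\zeta\le V_q-V_p\le\gamma\chi(q)+\zeta.$$
Thus $\delta\ge0$, and the slope of $\Gamma$ exceeds $\chi(p)$ by at most $\delta/\gamma$. Using (3) with $u=p$ gives $V\ge\Gamma-\delta-\zeta$ on the bin. Averaging (3) over $v\in\{p,q\}$, with weights whose mean is $u$, gives $V\le\Gamma+\zeta$.

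On the bin, $W$ is within $C\gamma^2$ of an affine function. So $W'=V-W$ is within $\delta+C\zeta$ of an affine function, and $\eta^\star\le\gamma(\delta+C\zeta)$. The $\chi$ terms telescope across bins, which gives $\int\eta^\star\le\gamma^2(C\gamma+CK\zeta)$. ∎

The algorithm maintains estimates $\hat Q_\ell$, confidence radii $D_\ell$ and active action sets $\mathcal A_\ell$.

**Algorithm 1 (Continuous-Time Elimination).** Start with $\hat Q_1=0$, $D_1=H+1$, and all actions in $\mathcal A_0(u,x)$. For phases $\ell=1,2,\dots$, until $T$ episodes have been played:

1. **Eliminate.** At each $(u,x)$, with all maxima taken over $\mathcal A_{\ell-1}(u,x)$, set
$$\mathcal A_\ell=\{a\in\mathcal A_{\ell-1}:(\hat Q_\ell+D_\ell)(a)\ge\max(\hat Q_\ell-D_\ell)\}.$$
Let $\hat V_\ell=\max\hat Q_\ell$ and $d_\ell=\max D_\ell$, both clipped to $[0,H+1]$.

2. **Compress.** Set
$$\hat W(u,y)=\int_0^ue^{v-u}\hat V_\ell(v,y)\,dv,\qquad\rho(u,y)=\int_0^ud_\ell(v,y)\,dv.$$
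For each $y$ and each bin, choose a quadratic $f(\cdot,y)$ and a constant $\eta(\cdot,y)\ge0$, with $\eta$ as small as possible, such that $|f-\hat W|\le\rho+\eta$ on the bin.

3. **Sample.** For $2^\ell$ episodes, follow the policy $\pi_\ell$ that is uniform on $\mathcal A_\ell(u,x)$. Each epoch other than the last of its episode gives its cell a sample $(Z,y)$, consisting of the reward and the next state. Use at most the first $T$ samples of each cell.

4. **Update.** Suppose $\xi=(J,x,a)$ received $s_\xi$ samples in this phase. For a large constant $C_0$, put $b_\xi=C_0\big(\sqrt{\iota/(s_\xi\vee1)}+L/K_0\big)$. For $u\in J$ set
$$\hat Q_{\ell+1}(u,x,a)=\frac1{s_\xi}\sum_i\big(Z_i+f(u,y_i)\big),$$
$$D_{\ell+1}(u,x,a)=b_\xi+\frac1{s_\xi}\sum_i(\eta+2\rho)(u,y_i).$$
If $s_\xi=0$, use $0$ and $H+1$ instead.

The sums are accumulated online with the rounding described in Appendix B, so past samples need not be kept.

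**Theorem 1 (Elimination Regret).** Let $16\le S\le T$ and $K\le T$.

(a) Algorithm 1 uses at most $CSK\iota^5$ bits and satisfies
$$R_T\le C\Big(\sqrt{SK_0T\iota^3}+\frac{TL}{K_0}+\frac{T}{K^3}\Big).$$

(b) A variant uses at most $C(S^2+SK_0)\iota^2$ bits and satisfies the same bound without the last term.

Appendix B contains the proof.

### 3.2 Lower bound for the fixed time-horizon setting

**Theorem 2 (Memory lower bound).** There are absolute constants $c,C>0$ with the following property. Let $S\ge16$, $A\ge2$, $H\ge1$, $T\ge1$ and $1\le m\le SA$. For every $B$-bit learner, some time-homogeneous MDP with known deterministic rewards has
$$R_T\ge\frac{cT}{m^3}\exp\Big(-\frac{CB}{Sm}\Big).$$

In particular, $m$ bits per state force regret $\Omega(T/m^3)$. Taking $m=SA$ and rearranging gives the next statement.

**Corollary 1 (No model-free learner).** Suppose a $B$-bit learner has regret at most $FT^{1-\alpha}$ on every time-homogeneous MDP, where $F,\alpha>0$. If $T^{\alpha/2}\ge F(SA)^3/c$, then
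$$B\ge\frac{\alpha}{2C}\,S^2A\ln T.$$

This is the order of memory needed to store every transition count. When $F$ is polynomial in $S$ and $A$, the corollary applies after polynomially many episodes. It holds already for $H=1$, where an episode has two decisions on average.

**Lower bound sketch.** A state that offers a choice between an immediate and a delayed reward has a kink in its value, at a time we can prescribe. A signed combination of six such states gives an action gap that is supported on a short interval and crosses zero at a chosen point. All other states can share these kink states, each with its own weights. This hides order $Sm$ independent switching times. Misplacing one costs a multiple of the squared error, and $B$ bits cannot locate them all. The proof is in Appendix C.

### 3.3 Regret vs. memory

**Theorem 3 (Optimal tradeoff).** Fix $A\ge2$ and $H\ge1$. Let $16\le S\le T$ and $m=B/S$. Then
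$$R^\star_T(B,L)=\begin{cases}\tilde\Theta\big(\sqrt{ST}+(SL)^{1/3}T^{2/3}+TL/m+T/m^3\big),&1\le m\le S,\\[3pt] \tilde\Theta\big(\sqrt{ST}+(SL)^{1/3}T^{2/3}+TL/m\big),&m\ge CS\iota^2.\end{cases}$$

The proof is in Appendix D. For $T\ge S^2$, the theorem identifies the memory needed to attain the unconstrained minimax rate up to logarithms.

| Dynamics | Minimax regret | Bits necessary and sufficient |
|---|---|---|
| $L=1$ | $\tilde\Theta(S^{1/3}T^{2/3})$ | $\tilde\Theta(S^{2/3}T^{1/3})$ |
| $L=0$ | $\tilde\Theta(\sqrt{ST})$ | $\tilde\Theta(\min\{S^{5/6}T^{1/6},\,S^2\})$ |

Thus the $T^{1/3}$ growth of the table in Guo et al. is necessary for constant $L$. Without time variation it improves to $T^{1/6}$ and no further, until the whole model fits in memory.

### 3.4 Fixed number of jumps vs. fixed time horizon

Guo et al. also study episodes with exactly $H$ jumps, and note that the fixed-time formulation needs fewer tables. When $L=0$, the fixed-time formulation is the one that needs more memory. The fixed-jump problem is then an ordinary discrete-time MDP, where Q-learning attains $\sqrt T$ regret with $O(SAH)$ entries (Jin et al., 2018). Logarithmically many bits per entry suffice, since rounding an update upward only enlarges its bonus slightly. Corollary 1 therefore separates the two formulations by a factor of order $S$.

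**Remark 1.** Two of the fixed-time bounds of Guo et al. need adjustment. The discretization term in their Theorem 4 is proportional to $L$, which would give $\tilde O(\sqrt T)$ regret with a single bin as $L\to0$. A single bin in fact gives linear regret, as shown at the end of Appendix C. Also, by our Theorem 3, the factor $S$ in their Theorem 5 should be $S^{1/3}$. Neither point changes the exponent $2/3$ for constant $L$.

## 4 Conclusion

With a Poisson clock and a deadline, a near-optimal policy can require as much storage as the transition model, even when the environment never changes. Below that size, the best achievable loss per episode is cubic in the inverse memory per state.

Theorem 2 is uniform in $A$ and $H$. The constants in Theorem 1 grow faster than any polynomial in these parameters, so tightness is proved only when they are fixed. The optimal dependence on $A$ and $H$ remains open, as does the exponent for other holding-time distributions.

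## Appendix A. Related Work

**Continuous-Time Reinforcement Learning.** Besides Guo et al. (2026), the closest work is Gao and Zhou (2022). They obtain $\sqrt T$ regret in a closely related time-homogeneous model by storing all transition counts. They also identify the difficulty that the last transition of an episode is unobserved. Neither paper proves a memory lower bound. The $T^{2/3}$ term in Theorem 3 is the familiar rate for bandits with a Lipschitz covariate (Rigollet and Zeevi, 2010).

**Finite-Horizon Planning.** Miller (1968) and Rabe and Schewe (2011) show that finitely many switches suffice for optimal control. Fearnley et al. (2010) approximate values by piecewise polynomials of any order. At higher orders, their bounds on the number of pieces grow with the number of states. Our construction shows that, beyond order three, some such growth is necessary for any encoding.

**Model-Free vs. Model-Based Learning.** Sun et al. (2019) separate the two approaches by restricting how the learner accesses states. Dong et al. (2020) give continuous-state MDPs whose value functions have many more linear pieces than their dynamics. Sinclair et al. (2021) bound the storage of adaptive discretization and note the absence of storage lower bounds in continuous spaces. Our bounds count bits and apply to finite MDPs. We know of no earlier result of this kind for Poisson epochs.

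**Tools.** Third-order approximation of functions whose second derivative has bounded variation is classical (see Birman and Solomjak, 1967). Action elimination follows Even-Dar et al. (2006). Lemma 2 uses the merging scheme of Munro and Paterson (1980). Lemma 5 uses the Shannon lower bound from rate–distortion theory (Cover and Thomas, 2006). Lemma 6 is a variant of the exponential B-spline construction (Schumaker, 2007).

## Appendix B. Elimination Proofs (Theorem 1)

Because of the clipping, $\hat W$ and $\rho$ are always bounded by $C$ and $C$-Lipschitz in $u$. The choice $f=0$ shows that $\eta\le H+1$, so $|f|\le C$ as well. None of these constants depends on $C_0$.

**Lemma 2 (storage).** With $CSK\iota^5$ bits, the learner can retain each $\hat Q_{\ell+1}$ up to additive error $C/T$, and a value between $D_{\ell+1}$ and $CD_{\ell+1}$, at every $(u,x,a)$.

**Proof.** Represent a quadratic by its values at the endpoints and midpoint of its bin. Before adding a sample, round these values, $Z$ and $\eta$ upward to multiples of $1/T$. The running sums and counts take $CSK\iota$ bits per phase.

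It remains to sum the nondecreasing functions $\rho(\cdot,y_i)$. In each of them, round the argument up to a multiple of $H/T$ and add $1/T$ to the value. This increases the function by at most $C/T$.

Let $\Lambda=\lfloor\log_2T\rfloor+1$. For each cell, keep at most one function at each level $0,\dots,\Lambda-1$. Insert new functions at level 0. When two occupy one level, replace them by their sum at the next level. Round every newly created function upward to integer powers of $1+1/\Lambda$.

Each input is rounded at most $\Lambda$ times, so the total is inflated by a factor of at most $e$. Each stored function is nondecreasing with values in $[1/T,CT]$. It therefore has $O(\iota^2)$ steps and takes $O(\iota^3)$ bits. This costs $CSK_0\iota^4$ bits per phase. The additive errors in $D_{\ell+1}$ are at most $C/T\le Cb_\xi$.

We keep these summaries for all $O(\iota)$ phases, together with the cell and rounded reward of the previous epoch. The objects in steps 1 and 2 are recomputed when needed. ∎

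From now on, $\hat Q$ and $D$ denote the stored versions. Let $p_\xi$ be the expected number of samples that one episode of $\pi_\ell$ gives to $\xi$, ignoring the cap.

**Lemma 3 (concentration).** With probability at least $1-1/T$, the following hold for every completed phase $\ell$ and every cell $\xi=(J,x,a)$.

(i) If $s_\xi\ge1$, then for all $u\in J$ and $g\in\{W,\rho,\eta\}$,
$$\Big|\frac1{s_\xi}\sum_iZ_i-r_u(x,a)\Big|+\Big|\frac1{s_\xi}\sum_ig(u,y_i)-P_u[g(u,\cdot)](x,a)\Big|\le C_1\Big(\sqrt{\frac{\iota}{s_\xi}}+\frac L{K_0}\Big),$$
where $C_1$ does not depend on $C_0$.

(ii) $p_\xi/(s_\xi\vee1)\le C\iota\,2^{-\ell}$.

**Proof.** Condition on the earlier phases. Whether an epoch yields a sample is decided by the past, its cell and its holding time. Conditioning on these does not change the law of its reward and next state. So if sample $i$ is taken at time $v_i$, the variables
$$Z_i-r_{v_i}(x,a)\quad\text{and}\quad g(u,y_i)-P_{v_i}[g(u,\cdot)](x,a)$$
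are bounded martingale differences, padded with zeros after the last sample.

Apply Azuma–Hoeffding with a union bound over phases, cells, sample sizes up to $T$, and $T$ equally spaced values of $u$ in each bin. There are polynomially many events in $T$. Within a bin, $g$ is $C$-Lipschitz, which extends the bound to every $u$. Replacing $v_i$ by $u$ costs $CL/K_0$. This proves (i).

After an episode completes its first sample of $\xi$, the expected number of further samples is at most $H$. Each episode therefore gives at least one sample with probability at least $p_\xi/(H+1)$. The $2^\ell\le T$ episodes are independent. If $2^\ell p_\xi\ge C\iota$, Chernoff's bound gives $s_\xi\ge2^\ell p_\xi/(2H+2)$ with the required probability. Otherwise (ii) is immediate. ∎

We work on this event. For $(u,x,a)$ in cell $\xi$, put $e_\ell(u,x,a)=b_\xi+P_u\eta_u^\star(x,a)$, with $b_\xi$ taken from phase $\ell$.

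**Lemma 4 (recursion on $D$).** Every $a\in\mathcal A_\ell(u,x)$ has $\Delta_u(x,a)\le4d_\ell(u,x)$. Moreover, if $(u',x')$ denotes the next epoch, then
$$D_{\ell+1}(u,x,a)\le Ce_\ell(u,x,a)+C\,\mathbb E\big[d_\ell(u',x')\mathbf 1\{u'>0\}\mid u,x,a\big].\tag{4}$$

**Proof.** We show by induction that $|\hat Q_\ell-Q|\le D_\ell$ and that $\mathcal A_{\ell-1}$ contains all optimal actions. Both statements hold for $\ell=1$.

Given them, the elimination rule keeps all optimal actions, and each survivor has gap at most $4d_\ell$. Also $|\hat V_\ell-V|\le d_\ell$, so $|\hat W-W|\le\rho$. The best quadratic approximation to $W$ is then feasible in step 2 with constant $\eta^\star$. Hence
$$\eta\le\eta^\star,\qquad|f-W|\le2\rho+\eta.$$
For $C_0$ large enough, Lemma 2 and Lemma 3(i) with $g=W$ give $|\hat Q_{\ell+1}-Q|\le D_{\ell+1}$. This closes the induction.

Lemma 3(i) with $g=\rho$ and $g=\eta$ gives $D_{\ell+1}\le C(e_\ell+P_u\rho)$. Finally, $\rho(u,y)\le e^H\int_0^ue^{v-u}d_\ell(v,y)\,dv$, which proves (4). ∎

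**Proof of Theorem 1(a).** Hold all tables fixed, and let $\mathbb E_\ell$ denote expectation over a fresh episode of $\pi_\ell$. Put
$$\varepsilon_\ell=\sqrt{SK_0\iota^3/2^\ell}+L/K_0+K^{-3},\qquad\beta_n=(2H)^n/n!.$$
The number $\beta_n$ bounds $\Pr(N\ge n-1)$. For $n\ge1$ it also bounds the density of $u_n$ on $(0,H)$.

*Step 1: the error at one epoch.* We claim that
$$\mathbb E_\ell\big[e_\ell(u_n,x_n,a_n);\,N\ge n\big]\le C^{n+1}\varepsilon_\ell/\sqrt{n!}.\tag{5}$$
The term $L/K_0$ in $b_\xi$ contributes at most $C\beta_nL/K_0$.

For the sampling term, let $\xi$ be the cell of epoch $n$. That epoch yields a sample with probability $z(u_n)$. There are at most $CSK_0$ cells, so Lemma 3(ii) gives
$$\mathbb E_\ell\Big[\frac{z(u_n)\,\iota}{s_\xi\vee1};\,N\ge n\Big]\le\sum_{\xi'}\frac{p_{\xi'}\,\iota}{s_{\xi'}\vee1}\le\frac{CSK_0\iota^2}{2^\ell}.$$
Since $z(u)\ge u/(H+1)$, we also have $\mathbb E_\ell[1/z(u_n);\,u_n\ge1/T]\le C\beta_n\iota$. By Cauchy–Schwarz, the sampling term contributes at most $C\sqrt{\beta_n}\,\varepsilon_\ell$ on $\{u_n\ge1/T\}$. On $\{0<u_n<1/T\}$ it contributes at most $C\beta_n\sqrt\iota/T\le C\beta_n\varepsilon_\ell$.

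The approximation term vanishes for $n=0$, because $\{H\}$ is a bin. For $n\ge1$, the density of $u_n$ given the preceding epochs and $x_n$ is at most 1. This term therefore contributes at most
$$\beta_n\max_x\sum_a\sum_y\sup_uP_u(y\mid x,a)\int_0^H\eta^\star_v(y)\,dv.$$
By Assumption 1,
$$\sum_y\sup_uP_u(y\mid x,a)\le1+\int_0^H\|\partial_uP_u(\cdot\mid x,a)\|_1\,du\le1+LH.$$
Lemma 1 now bounds the contribution by $C\beta_n\varepsilon_\ell$. This proves (5).

*Step 2: propagation.* For $g\ge0$, define
$$\langle g\rangle_{\ell,n}=\mathbb E_\ell\Big[g(u_n,x_n)\prod_{i<n}|\mathcal A_\ell(u_i,x_i)|;\ N\ge n\Big].$$
The product turns the average over active action sequences into a sum over them. Active sets shrink, so $\langle g\rangle_{\ell,n}$ is nonincreasing in $\ell$.

Let $F_{\ell,n}=\langle d_{\ell+1}\rangle_{\ell,n}$. Combining $d_{\ell+1}\le\sum_{a\in\mathcal A_\ell}D_{\ell+1}$ with (4) and this monotonicity gives, for $\ell\ge1$,
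$$F_{\ell,n}\le CA^{n+1}\,\mathbb E_\ell[e_\ell(u_n,x_n,a_n);\,N\ge n]+CF_{\ell-1,n+1}.$$
Also $F_{0,n}\le(H+1)A^n\beta_n$ and $\varepsilon_0\ge1$. Iterating, and using (5) and $\varepsilon_{\ell-j}\le2^j\varepsilon_\ell$, we obtain
$$\sum_{n\ge0}F_{\ell,n}\le\varepsilon_\ell\sum_{n,j\ge0}\frac{C^{n+j+1}}{\sqrt{(n+j)!}}\le C\varepsilon_\ell.$$

*Step 3: summation.* By (2) and Lemma 4, one episode of $\pi_{\ell+1}$ loses at most
$$4\sum_n\langle d_{\ell+1}\rangle_{\ell+1,n}\le4\sum_nF_{\ell,n}\le C\varepsilon_\ell.$$
Summing over the episodes of all phases gives the stated bound. The first phase and the failure event of Lemma 3 add only a constant. ∎

**Proof of Theorem 1(b).** Omit the compression by taking $f=\hat W$ and $\eta=0$. Fix a point $u_J$ in each block. In each phase, store the next-state counts of each pair $(x,a)$, pooled over all blocks. For each cell, store its count and the rounded sums of $Z_i$, $\hat W(u_J,y_i)$ and $\rho(u_J,y_i)$. This takes $C(S^2+SK_0)\iota^2$ bits in total.

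For $g\in\{\hat W,\rho\}$, step 4 still needs the cell average of $g(u,\cdot)-g(u_J,\cdot)$. Replace it by the pooled average of the same function. This function is bounded by $C/K_0$, and kernels at any two times differ by at most $LH$. There are at least $s_\xi$ pooled samples. The argument for Lemma 3(i) therefore puts both averages within $C(\sqrt{\iota/s_\xi}+L/K_0)$ of the mean under $P_u$, with $C$ independent of $C_0$.

After enlarging $C_0$, Lemma 4 holds with $\eta^\star$ replaced by zero. The rest of the proof is unchanged. ∎

## Appendix C. Lower Bound Construction (Theorem 2)

### C.1 The cost of forgetting a switching time

Consider MDPs indexed by $\theta\in[0,1]^{X\times[K]}$, where $X$ is a set of states. Fix disjoint intervals $[v_j,v_j+\gamma]\subset[0,1]$, actions $a_j$ and a number $\kappa>0$. We require two conditions for every $\theta$.

**(R)** Every transition gives each state of $X$ probability at least $1/(2|X|)$.

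**(G)** For $x\in X$, $s\in[0,1]$ and $u=v_j+\gamma s$,
$$\Delta_u(x,a_j)\ge\kappa(\theta_{xj}-s)_+,\qquad\Delta_u(x,a)\ge\kappa(s-\theta_{xj})_+\quad\text{for all }a\ne a_j.$$

Draw $\theta$ uniformly. Let $I$ be the mutual information, in nats, between $\theta$ and the whole interaction, including the learner's memory states.

**Lemma 5.** Under (R) and (G), every $B$-bit learner satisfies
$$\mathbb E_\theta R_T\ge\frac{T\kappa K\gamma}{8\pi e^2}\exp\Big(-\frac{2\min\{B,I\}}{|X|K}\Big).$$

**Proof.** Fix an episode. Let $n$ be its last epoch with $u_n\ge1$, which exists because $H\ge1$. Let $M$ be the memory after that epoch.

By memorylessness, $1-u_{n+1}$ is exponential and independent of $(\theta,M,x_{n+1})$. Thus $u_{n+1}$ has density at least $1/e$ on $(0,1)$. By (R), $\Pr(x_{n+1}=x\mid\theta,M)\ge1/(2|X|)$ for each $x\in X$.

Let $q_{xj}(s)$ be the probability that the learner, holding $M$, plays $a_j$ at $(v_j+\gamma s,x)$. Put $\hat\theta_{xj}=1-\int_0^1q_{xj}$, which is a function of $M$. Dropping subscripts, we have
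$$\int_0^1\big[q(s)(\theta-s)_++(1-q(s))(s-\theta)_+\big]\,ds\ge\tfrac12(\theta-\hat\theta)^2.\tag{6}$$
Indeed, the left side is a constant plus $\int q(s)(\theta-s)\,ds$. Among functions $q:[0,1]\to[0,1]$ with the given integral, it is smallest for $q=\mathbf 1\{s>\hat\theta\}$, where equality holds.

Let $d=|X|K$ and $D=d^{-1}\mathbb E\|\theta-\hat\theta\|_2^2$. By (G) and (6), the expected gap at epoch $n+1$ is at least $\kappa K\gamma D/(4e)$.

The uniform prior has differential entropy zero, and Gaussians maximize entropy for a given second moment. Hence
$$-I(\theta;M)=h(\theta\mid M)\le h(\theta-\hat\theta)\le\tfrac d2\ln(2\pi eD).$$
Since $I(\theta;M)\le\min\{B,I\}$, we get $D\ge(2\pi e)^{-1}e^{-2\min\{B,I\}/d}$. All gaps are nonnegative, so summing over episodes in (2) completes the proof. ∎

The bound in terms of $B$ uses only the length of $M$. It therefore also applies to a planner that knows the MDP and must describe a policy in $B$ bits.

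### C.2 A localized crossing

Let $\psi(s)=(e^s-1-s)\mathbf 1\{s\ge0\}$.

**Lemma 6.** For $0<\gamma\le1/12$ and $\vartheta\in[0,1]$, there are coefficients $|\alpha_i(\vartheta)|\le9/\gamma$ such that
$$G_\vartheta(s)=\sum_{i=0}^5\alpha_i(\vartheta)\,\psi(s-i\gamma)$$
vanishes outside $[0,5\gamma]$, is bounded in absolute value by $15\gamma$, and satisfies
$$G_\vartheta(2\gamma+\gamma s)=\gamma(s-\vartheta)\qquad\text{for }s\in[0,1].$$

**Proof.** Define
$$\sigma(s)=\frac{\psi(s)-e^\gamma\psi(s-\gamma)}{e^\gamma-1}.$$
This function is continuous and nondecreasing, and it vanishes for $s\le0$. For $s\ge\gamma$ it equals $s-\beta\gamma$, where $\beta=(1-e^{-\gamma})^{-1}-\gamma^{-1}\in[0,1]$.

Put $\omega=1+\vartheta-\beta\in[0,2]$ and
$$G_\vartheta(s)=-\omega\sigma(s)+(1+\omega)\sigma(s-\gamma)-(3-\omega)\sigma(s-3\gamma)+(2-\omega)\sigma(s-4\gamma).$$
On $[2\gamma,3\gamma]$ only the first two terms are present, and they sum to $s-(2+\vartheta)\gamma$.

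For $s\ge5\gamma$ all four terms are affine. They cancel, because the coefficients sum to zero and $(1+\omega)-3(3-\omega)+4(2-\omega)=0$.

The positive coefficients sum to 3, the negative ones sum to $-3$, and $0\le\sigma\le5\gamma$ up to $5\gamma$. So $|G_\vartheta|\le15\gamma$. Finally, each $\psi(s-i\gamma)$ has a coefficient of size at most $3(1+e^\gamma)/(e^\gamma-1)\le9/\gamma$. ∎

### C.3 Hard instance family

Fix integers $1\le w\le A/2$ and $1\le k\le S/16$, and a number $\epsilon\in(0,1]$. Put $K=kw$ and $\gamma=1/(12K)$. Divide $[0,1]$ into $w$ equal *windows*, indexed by $b=0,\dots,w-1$. In the middle half of window $b$, place the knots
$$\nu_{b,i}=\frac{b+1/4}{w}+i\gamma,\qquad0\le i<6k.$$

The MDP has a set $X$ of $\lfloor S/2\rfloor$ decision states, kink states $y_0,\dots,y_{6k-1}$, a paying state $\mathsf g$, and a null state $\mathsf o=x_0$. There are at most $S$ of these, since $S\ge16$. Any remaining states are unreachable copies of $\mathsf o$.

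Every transition spreads probability $1/2$ uniformly over $X$, so (R) holds. We specify the probabilities of $\mathsf g$ and the $y_i$ below, and the remainder goes to $\mathsf o$. Nothing depends on time.

**Null and paying states.** All actions pay 0 at $\mathsf o$ and 1 at $\mathsf g$. Both states send the remaining half of their probability to $\mathsf o$.

Put $\bar V=V-V(\mathsf o)$, $\bar Q=Q-V(\mathsf o)$ and $\bar W=W-W(\mathsf o)$. The common move to $X$ cancels in (1), leaving
$$\bar Q_u(x,a)=r(x,a)+\sum_{y\notin X}P(y\mid x,a)\bar W_u(y),\qquad\bar W_u(y)=\int_0^ue^{v-u}\bar V_v(y)\,dv.$$
In particular, $\bar V(\mathsf g)=1$ and $\bar W_u(\mathsf g)=z(u)$.

**Kink states.** At $y_i$, action $j\in\{0,\dots,w\}$ pays $1-\frac1{2w}\sum_{b<j}z(\nu_{b,i})$ and moves to $\mathsf g$ with probability $j/(2w)$. This uses $w+1\le A$ actions, and any others copy action 0. Then
$$\bar Q_u(y_i,j)=1+\frac1{2w}\sum_{b<j}\big(z(u)-z(\nu_{b,i})\big).$$
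The summands decrease in $b$, so the best action includes exactly the positive ones. Direct integration gives $\int_0^ue^{v-u}(z(v)-z(\nu))_+\,dv=e^{-u}\psi(u-\nu)$. Therefore
$$\bar W_u(y_i)=z(u)+\frac{e^{-u}}{2w}\sum_{b=0}^{w-1}\psi(u-\nu_{b,i}).\tag{7}$$

**Decision states.** Each $x\in X$ has actions $b^-$ and $b^+$ for every window $b$. Any other actions copy $0^-$. Both $b^-$ and $b^+$ pay
$$\frac12-\frac1{8w}\sum_{l=1}^bz(l/w).$$
Action $b^-$ moves to each $y_i$ with probability $1/(48k)$, and to $\mathsf g$ with probability $\frac18+\frac b{8w}$. These probabilities sum to at most $3/8$.

The unknown parameters are $\theta_{xbj}\in[0,1]$, for $0\le j<k$. Let $\mu=\epsilon\gamma/(432k)$. Action $b^+$ is obtained from $b^-$ by transferring the signed probability $\mu\,\alpha_i(\theta_{xbj})$ from $\mathsf g$ to $y_{6j+i}$, for all $j$ and $0\le i\le5$.

Each transfer has size at most $\epsilon/(48k)$, and their sizes sum to at most $\epsilon/8$. Every transition probability thus changes by at most a fraction $\epsilon$ of its value. In particular, the kernel is valid.

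### C.4 Proof of the lower bound

**Step 1: comparing the two actions of a window.** We have $\mu/(2w)=\epsilon\gamma^2/72$. By (7),
$$Q_u(x,b^+)-Q_u(x,b^-)=\frac{\epsilon\gamma^2e^{-u}}{72}\sum_{b'=0}^{w-1}\sum_{j=0}^{k-1}G_{\theta_{xbj}}(u-\nu_{b',6j}).$$
The summands have disjoint supports. By Lemma 6, the difference is at most $\gamma^3$ in absolute value everywhere. At $u=\nu_{b,6j+2}+\gamma s$ with $s\in[0,1]$, it equals
$$\frac{\epsilon\gamma^3e^{-u}}{72}\,(s-\theta_{xbj}).\tag{8}$$

**Step 2: comparing different windows.** For a function $\Phi$ that does not depend on $b$,
$$\bar Q_u(x,b^-)=\Phi(u)+\frac1{8w}\sum_{l=1}^b\big(z(u)-z(l/w)\big).$$
Let $u$ lie in the middle half of window $b$. For $1\le l<w$, the term $z(u)-z(l/w)$ is positive when $l\le b$ and negative when $l>b$. Its size is at least $1/(4ew)$, because $z'\ge1/e$ on $[0,1]$.

So $b^-$ beats the minus action of every other window by at least $1/(32ew^2)\ge\gamma^3$. By Step 1, no action other than $b^+$ is better than $b^-$ at this time.

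**Step 3: applying Lemma 5.** Step 2 and (8) verify (G) on the $K$ intervals $[\nu_{b,6j+2},\nu_{b,6j+3}]$, with distinguished action $b^+$ and $\kappa=\epsilon\gamma^3/(72e)$. Since $K\gamma=1/12$ and $|X|\ge S/3$,
$$\mathbb E_\theta R_T\ge\frac{c\,\epsilon T}{K^3}\exp\Big(-\frac{6\min\{B,I\}}{SK}\Big).\tag{9}$$

**Step 4: choosing the parameters.** Take
$$\epsilon=1,\qquad w=\min\{\lfloor m\rfloor,\lfloor A/2\rfloor\},\qquad k=\min\{\lfloor m/w\rfloor,\lfloor S/16\rfloor\}.$$
Then $K\le m$. If $k=\lfloor m/w\rfloor$, then $K\ge m/2$. Otherwise $m/w\ge2$, which forces $w=\lfloor A/2\rfloor$, and so $K\ge SA/96\ge m/96$. Substituting into (9) and choosing $\theta$ with at least the average regret proves Theorem 2. ∎

For Remark 1, consider a learner that sees only the time bin and uses a single bin. Whatever it remembers, $q$ in (6) is constant. The integral is then at least $\frac12\min\{\theta,1-\theta\}^2$, so its regret on this family is linear in $T$.

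## Appendix D. Tradeoff Proofs (Theorem 3)

**Upper bounds.** Let $C$ be the constant in the memory bounds of Theorem 1.

If $m\le S$, use part (a), with $K$ the largest power of two at most $m/(C\iota^5)$. If there is no such power, the trivial bound $(H+1)T$ is already $\tilde O(T/m^3)$.

If $m\ge2CS\iota^2$, use part (b), with $K$ the largest power of two at most $\min\{T,m/(2C\iota^2)\}$.

In both cases, let $K_0$ be the largest power of two at most $\min\{K,\,1\vee(L^2T/S)^{1/3}\}$. Substitution gives the claimed rates.

**Lower bounds.** It suffices to prove each term separately. Theorem 2 gives $T/m^3$ for $m\le S$. For the statistical terms, we use
$$I\le\sup_\theta\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0),$$
where $\mathbb P_0$ is the law of the interaction under any reference MDP. We bound this divergence by the chain rule over the $(H+1)T$ expected epochs.

*The term $\sqrt{ST}$.* Use the family of Appendix C with $k=w=1$ and $\epsilon=\sqrt{S/T}$. Take the MDP without transfers as the reference. Each transition has $\mathrm{KL}\le\chi^2\le\epsilon^2$, so $I\le(H+1)S$. Then (9) gives regret at least $c\sqrt{ST}$.

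*The terms involving $L>0$.* Let $X$ be the whole state space and make all transitions uniform. For an integer $K\ge1$, put
$$\gamma=\frac1{2K},\qquad\kappa=\frac{L\gamma}2,\qquad v_j=2(j-1)\gamma.$$
Rewards are Bernoulli. Every action except action 1 has mean $1/2$. Action 1 has mean $\frac12+\kappa(s-\theta_{xj})$ at $u=v_j+\gamma s$, for $s\in[0,1]$. Interpolate linearly between these intervals and extend constantly after the last one.

The means lie in $[1/4,3/4]$ and are $L$-Lipschitz. Conditions (R) and (G) hold with $a_j=1$. Comparing with the MDP whose means all equal $1/2$ gives $I\le4(H+1)T\kappa^2$. By Lemma 5,
$$R_T^\star(B,L)\ge\frac{cTL}{K}\exp\Big(-C\min\Big\{\frac mK,\ \frac{TL^2}{SK^3}\Big\}\Big).$$

Taking $K=\lceil m\rceil$ gives $cTL/m$. If $L^2T\ge S$, taking $K=\lceil(L^2T/S)^{1/3}\rceil$ gives $c(SL)^{1/3}T^{2/3}$. If $L^2T<S$, that term is at most $\sqrt{ST}$, which is already covered. ∎
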